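\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Med}[1]{\left\langle #1 \right\rangle}
\newcommand{\med}[1]{\langle #1 \rangle}
\newcommand{\ssum}{\sideset{}{^*}\sum}
\DeclareMathOperator{\tr}{tr}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}

\title{Central limit theorem for disorder chaos in the zero-field
Sherrington-Kirkpatrick model at all positive temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two Sherrington-Kirkpatrick systems in zero external field, at
arbitrary fixed positive temperatures, whose Gaussian couplings have a fixed
correlation $0\le t<1$. We prove that their overlap is of order $1/\sqrt N$.
On this scale, under the disorder-averaged Gibbs measure, it is asymptotically
Gaussian, with a variance given explicitly by the Parisi measures. For several
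replicas, the limit is Gaussian conditionally on the two ultrametric overlap
arrays. We also show that the free energy, once averaged over a fixed amount of
noise in the couplings, has Gaussian fluctuations of order one. They are
described by an extension of the Aizenman-Lebowitz-Ruelle expansion to the spin
glass phase. The proof rests on an approximate invariance under the full
orthogonal group, which we obtain from a two-site cavity argument.
\end{abstract}

\section{Introduction}

The mean field spin glass of Sherrington and Kirkpatrick \cite{sk} has a well
developed fluctuation theory wherever replica symmetry holds. In zero field and
above the critical temperature, this goes back to Aizenman, Lebowitz and Ruelle
\cite{alr}, and to Comets and Neveu \cite{cn}. In a field, Guerra and Toninelli
\cite{gt}, and independently Talagrand \cite{talbook}, proved a central limit
theorem for the overlaps at sufficiently high temperature. That theorem has now
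been extended to the whole region above the Almeida-Thouless line
\cite{lop}, \cite{kn}. The zero-field critical point is treated in \cite{dh}.

In the spin glass phase, the overlap of two replicas does not concentrate. Its
limiting law is the one predicted by Parisi \cite{MPV}, as shown for generic
models in \cite{pan}, and for the Sherrington-Kirkpatrick model itself by Aronow
and Lopatto \cite{al2}. There is, however, an overlap which concentrates at every
temperature, namely that between two systems whose couplings have correlation
$t<1$. This is disorder chaos, established by Chatterjee \cite{chat} in zero
field and by Chen \cite{chen} in a field. The same overlap controls the free
energy, whose variance is an integral over $t$ of its mean square
\cite{asp}, \cite{chat}, \cite{cdp}. It is therefore the natural object for a
low temperature counterpart of the theorem in \cite{gt}.

To our knowledge, even its order of magnitude was not known at low temperature,
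for $t$ close to $1$. In zero field, \cite{chat} bounds its mean square by
$CN^{-\min(1,c\ln(1/t))}$, where $c$ depends on the temperature. This has the
optimal order $1/N$ only for small $t$. The recent estimates of the free energy
variance \cite{al1}, \cite{oai}, which is of order $N^{1/3}$ according to
\cite{oai}, give $O(N^{-2/3})$ for every $t<1$.

Here we prove, for Gaussian couplings in zero field, at all fixed positive
temperatures and for all fixed $0\le t<1$, that the mean square is of order $1/N$
and that a central limit theorem holds. We find the joint limit law for any
number of replicas. The three covariances of the replica symmetric theory are
replaced by an explicit function of two Parisi overlaps. The same method gives a
limit theorem for the free energy averaged over the noise which separates the two
systems.

The main idea is the following. Ising spins are preserved only by signed
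permutations of the sites. But a quarter turn in the plane of two sites is such a
permutation, and for this reason a rotation in that plane is invisible to the
first three orders of the cavity expansion. We deduce that Gibbs averages,
smoothed by the noise, transform almost covariantly under all of $O(N)$.
Invariant theory then reduces the problem to bilinear forms in two replicas,
built from polynomials of the coupling matrix. These we compute by perturbing
the interpolation of Guerra \cite{guerra} and Talagrand \cite{tal}.

Rotation invariance is used in a different way in \cite{dh}, where the critical
model is compared with the spherical one. Our formulas involve the Parisi measure
of the Ising model. The magnetization in the eigenbasis of the couplings was
studied on physical grounds in \cite{ds}, and invariant polynomials of low
degree are a tool in statistical inference \cite{kmw}.

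The paper is arranged as follows. Section \ref{model} defines the two systems,
and Section \ref{results} states the results. The two main tools are developed in
Sections \ref{gen} and \ref{cavity}. The limit theorems for the overlaps and for
the free energy are proved in Sections \ref{clt} and \ref{free}. Section
\ref{concl} discusses what remains open.

\section{The model}\label{model}

Let $J$ be a symmetric $N\times N$ centered Gaussian matrix with
$EJ_{ij}J_{km}=(\delta_{ik}\delta_{jm}+\delta_{im}\delta_{jk})/N$, that is, a GOE
matrix. For $0<\beta<\infty$, the partition function is
\[
Z_N(\beta;J)=\sum_{\sigma\in\{-1,1\}^N}\exp\Big(\frac\beta2\,\sigma\cdot J\sigma\Big).
\]
The diagonal of $J$ adds $\frac\beta2\tr J$ to $\ln Z_N$ and does not affect the
Gibbs state. We write $\Omega_J$ for the Gibbs average over independent replicas
$\sigma^1,\sigma^2,\ldots$

The second system has inverse temperature $0<\tilde\beta<\infty$ and couplings
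\[
\tilde J=tJ+\sqrt{1-t^2}\,W,\qquad 0\le t<1,
\]
where $W$ is an independent copy of $J$. Its replicas are $\tau^1,\tau^2,\ldots$,
and all other objects attached to it carry a tilde. The average over both
families of replicas and over the disorder is $\med{\cdot}_t$. The internal
overlaps and the rescaled cross overlaps are
\[
q_{ab}=\frac{\sigma^a\cdot\sigma^b}N,\qquad
\tilde q_{ab}=\frac{\tau^a\cdot\tau^b}N,\qquad
\xi^N_{ab}=\frac{\sigma^a\cdot\tau^b}{\sqrt N}.
\]

We use the Chebyshev polynomials $U_l$ defined by
\begin{equation}\label{cheb}
\sum_{l\ge0}z^lU_l(\lambda)=(1-z\lambda+z^2)^{-1}.
\end{equation}
They obey $U_{l+1}=\lambda U_l-U_{l-1}$, with $U_{-1}=0$. They are orthonormal
for the semicircle law on $[-2,2]$, where $|U_l|\le l+1$. We often write $U_l$
for the matrix $U_l(J)$, and we define the generalized overlaps
\[
q^{(l)}_{ab}=\frac1N\,\sigma^a\cdot U_l(J)\,\sigma^b .
\]
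Recall that $\|J\|\to2$ in probability, with all moments bounded, and that
$N^{-1}\tr U_l(J)\to0$ in $L^2$ for $l\ge1$.

When a function of $n$ replicas is differentiated with respect to the disorder,
the combination
\[
\ssum_c X_c=X_1+\dots+X_n-nX_{n+1}
\]
appears. The letter $C$ denotes constants which do not depend on $N$.

\section{The Parisi solution and the main results}\label{results}

We first recall the facts we need. For a probability measure $\nu$ on $[0,1]$,
put $x_\nu(q)=\nu([0,q])$ and let $\Phi_\nu$ solve
\[
\partial_q\Phi+\frac{\beta^2}2\big(\partial_y^2\Phi+x_\nu(q)(\partial_y\Phi)^2\big)=0,
\qquad \Phi(1,y)=\ln\cosh y .
\]
The Parisi functional
\[
{\cal P}(\nu)=\ln2+\Phi_\nu(0,0)-\frac{\beta^2}2\int_0^1q\,x_\nu(q)\,dq
\]
is weakly continuous, and $N^{-1}E\ln Z_N\to\min{\cal P}$ \cite{guerra},
\cite{tal}. The minimizer $\mu$ is unique and has $0$ in its support \cite{ac}.
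It equals $\delta_0$ exactly when $\beta\le1$.

A {\sl Parisi array} with measure $\nu$ is a random symmetric positive
semidefinite array $(Q_{ab})_{a,b\ge1}$ with $Q_{aa}=1$, invariant in law under
relabeling of the replicas, which satisfies the Ghirlanda-Guerra identities
\cite{gg}: for each $n\ge1$,
\begin{equation}\label{GG}
\mbox{given }(Q_{ab})_{a,b\le n},\mbox{ the law of }Q_{1,n+1}\mbox{ is }
\frac1n\Big(\nu+\sum_{c=2}^n\delta_{Q_{1c}}\Big).
\end{equation}
Such an array exists, is unique in law, and is ultrametric \cite[Ch.~2]{pan}. If
$\nu$ has finite support, its off-diagonal entries are the overlaps of samples
from a Ruelle cascade. The {\sl signed} Parisi array is $(s_as_bQ_{ab})$, where
the $s_a$ are independent fair signs, independent of $Q$.

Our results are expressed through the functions
\begin{equation}\label{w}
\chi(q)=\beta\int_{|q|}^1x_\mu(s)\,ds,\qquad
w_l(q)=(l+1)\int_0^q\chi(s)^l\,ds,\qquad -1\le q\le1 .
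\end{equation}
We will see in Section \ref{gen} that $\chi\le1$. Thus, for $t<1$, we can define
\begin{equation}\label{K}
K_t(u,v)=\sum_{l\ge0}t^l\,w_l(u)\,\tilde w_l(v)
=\int_0^u\!\!\int_0^v\frac{1+t\chi(r)\tilde\chi(s)}{(1-t\chi(r)\tilde\chi(s))^3}\,ds\,dr,
\qquad A(t)=K_t(1,1).
\end{equation}

\begin{teo}\label{main}
Fix $\beta,\tilde\beta\in(0,\infty)$ and $0\le t<1$. Under $\med{\cdot}_t$, the
arrays $(q_{ab})$, $(\tilde q_{ab})$, $(\xi^N_{ab})$ converge jointly as
$N\to\infty$, in finite dimensional distributions and with all moments, to arrays
$R,\tilde R,\xi$. Here $R$ and $\tilde R$ are independent signed Parisi arrays
with measures $\mu$ and $\tilde\mu$. Conditionally on them, $\xi$ is centered
Gaussian with
\[
E\big(\xi_{ab}\,\xi_{cd}\mid R,\tilde R\big)=K_t(R_{ac},\tilde R_{bd}).
\]
In particular,
\[
\frac{\sigma^1\cdot\tau^1}{\sqrt N}\stackrel{d}{\longrightarrow}{\cal N}(0,A(t)).
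\]
\end{teo}

For $\beta,\tilde\beta\le1$ one has $w_l(1)=\beta^l$, and the $\xi_{ab}$ are
independent with the familiar variance $1/(1-t\beta\tilde\beta)$. For
$\beta,\tilde\beta>1$ each $\xi_{ab}$ is still Gaussian, but the array is not.
Indeed, $\xi_{11}$ and $\xi_{22}$ are uncorrelated, while their squares have
covariance $2\iint K_t^2\,d\mu\,d\tilde\mu>0$.

The singularity at $t=1$ also changes. For $\beta>1$, it is shown in
\cite[Sec.~1.2, Step 4]{al1}, on the basis of \cite{lop2}, that $\chi(0)=1$ and
that $x_\mu(q)/q$ lies between two positive constants for small $q$. Then
$1-t\chi(r)\tilde\chi(s)$ is comparable to $1-t+r^2+s^2$, and (\ref{K}) gives
\begin{equation}\label{exp2}
A(t)\asymp(1-t)^{-2}\qquad\mbox{as }t\uparrow1,\quad\mbox{for }\beta,\tilde\beta>1 .
\end{equation}
These two inputs are used only for (\ref{exp2}). In \cite{asp}, the overlap law
is approximated by exponentiating a constrained free energy. That approximation
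would give the exponent $3/2$ instead of $2$.

We turn to the free energy. Let $T_j(2\cos\theta)=2\cos j\theta$ and
$X_j=\tr T_j(J)-E\tr T_j(J)$. The variables $X_j$, $j\ge1$, converge jointly in
law to independent ${\cal N}(0,2j)$ variables \cite{joh}.

\begin{teo}\label{teoF}
Fix $\beta,\tilde\beta\in(0,\infty)$ and $0\le t<1$. Let
$a_j=\int_0^1\chi(q)^{j-1}dq$ and
\[
\hat F^t_N(J)=E\big(\ln Z_N(\beta;\tilde J)\mid J\big)-E\ln Z_N(\beta;J).
\]
Then
\begin{equation}\label{cycle}
\lim_{k\to\infty}\limsup_{N\to\infty}
E\Big(\hat F^t_N-\frac\beta2\sum_{j=1}^kt^ja_jX_j\Big)^2=0,
\end{equation}
and $\hat F_N^t$ converges in law to a centered Gaussian variable with variance
$\frac{\beta^2}2\sum_{j\ge1}j\,t^{2j}a_j^2$. Moreover,
\begin{equation}\label{cov}
\lim_{N\to\infty}{\rm Cov}\big(\ln Z_N(\beta;J),\ln Z_N(\tilde\beta;\tilde J)\big)
=\frac{\beta\tilde\beta}2\int_0^tA(s)\,ds .
\end{equation}
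\end{teo}

For $\beta<1$, the coefficient of $X_j$ in (\ref{cycle}) is $(\beta t)^j/2j$.
This is the spectral form of the loop expansion of \cite{alr}. For $\beta>1$ the
variance of $\ln Z_N$ diverges \cite{al1}. Still, any fixed amount of smoothing
leaves a convergent expansion, with coefficients given by the Parisi measure.

\section{Concentration of the generalized overlaps}\label{gen}

In this Section we show that the generalized overlaps are asymptotically
functions of the ordinary ones.

\begin{teo}\label{teogen}
For every $\beta\in(0,\infty)$ and $l\ge0$, as $N\to\infty$,
\[
q^{(l)}_{12}-w_l(q_{12})\to0,\qquad q^{(l)}_{11}\to w_l(1)
\]
in $L^p(E\,\Omega_J)$, for all $p<\infty$.
\end{teo}

Since $\|J\|\to2$, this implies $w_l(1)\le l+1$. Thus $\int_0^1\chi^l\le1$ for
all $l$, and so $\chi\le1$.

We need two lemmas. The first is the product rule for Parisi matrices \cite{mp},
in probabilistic form. Given $\nu$, and Lipschitz functions $f,g$ on $[0,1]$
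which vanish at $0$, let
\[
\hat f(q)=\int_q^1f'x_\nu,\qquad (f*g)(q)=\int_0^q(f'\hat g+g'\hat f).
\]

\begin{lem}\label{algebra}
Let $Q$ be a Parisi array with measure $\nu$. For $a,b\le n$, possibly equal,
\begin{equation}\label{prod}
E\Big(\ssum_cf(Q_{ac})\,g(Q_{cb})\,\Big|\,(Q_{ij})_{i,j\le n}\Big)=(f*g)(Q_{ab}).
\end{equation}
Moreover, the recursion $g_0=f$, $g_{l+1}=\beta f*g_l$ is solved by
\begin{equation}\label{gl}
g_l(q)=(l+1)\int_0^qf'\,(\beta\hat f)^l .
\end{equation}
\end{lem}

\begin{proof}
Put $q=Q_{ab}$. By ultrametricity,
$f(Q_{ac})g(Q_{cb})=h_1(Q_{ac})+h_2(Q_{bc})$ for every $c$, where
\[
h_1(r)=f(r)g(r\wedge q),\qquad h_2(r)=f(q)\big(g(r)-g(r\wedge q)\big).
\]
By (\ref{GG}), the conditional mean of $\sum^*_ch(Q_{ac})$ is
$h(1)-\int h\,d\nu=\int_0^1h'x_\nu$. Hence the left side of (\ref{prod}) equals
\[
\int_0^q(fg)'x_\nu+g(q)\hat f(q)+f(q)\hat g(q).
\]
This vanishes at $q=0$ and has derivative $f'\hat g+g'\hat f$, which proves
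(\ref{prod}). If (\ref{gl}) holds for $l$, then
$\beta\hat g_l=(\beta\hat f)^{l+1}$, and (\ref{gl}) follows for $l+1$.
\end{proof}

The second lemma is an integration by parts formula. Consider a countable set of
states, with a finite reference measure which may be random but is independent
of $J$. Each state carries two vectors $\rho_1,\rho_2\in{\mathbb R}^N$ of length
at most $\sqrt{2N}$, and has Boltzmann factor
\[
\exp\Big(\frac{\beta_0}2\sum_{i=1,2}\rho_i\cdot J\rho_i
+\varepsilon\,\rho_1\cdot U_d\,\rho_1\Big).
\]
Let $\med{\cdot}$ be the average over replicas and disorder.

\begin{lem}\label{ibp}
Let $\varphi$ be a function of $n$ replicas, not depending on $J$, with
$|\varphi|\le1$. Let $y,z$ be among the vectors $\rho_i^a$, $a\le n$. Then
\[
\Med{\varphi\,\frac{y\cdot U_{l+1}z}N}
=\beta_0\sum_{i=1,2}\Med{\varphi\ssum_c\frac{y\cdot\rho_i^c}N\,
\frac{\rho_i^c\cdot U_lz}N}+O(|\varepsilon|)+o(1).
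\]
The bounds on the errors depend only on $l,d,n$. For $l=0$, the term $o(1)$ is
absent.
\end{lem}

\begin{proof}
We have $EJ_{ij}X(J)=N^{-1}E\,\partial_{ij}X(J)$, where $\partial_{ij}$ is the
derivative in the direction $e_ie_j^T+e_je_i^T$. Apply this to
$y\cdot JU_lz/N=\sum_{i,j}y_iJ_{ij}(U_lz)_j/N$. The derivative of the $\beta_0$
part of the Boltzmann factors gives the main term.

By (\ref{cheb}), the derivative of $U_l(J)$ in a direction $H$ is
$\sum_{j<l}U_jHU_{l-1-j}$. So the derivative of $U_l$ contributes
\[
\frac1{N^2}\sum_{j<l}\Med{\varphi\,\big((\tr U_j)\,y\cdot U_{l-1-j}z
+y\cdot U_jU_{l-1-j}z\big)}
=\Med{\varphi\,\frac{y\cdot U_{l-1}z}N}+o(1).
\]
We move this to the left side and use $JU_l-U_{l-1}=U_{l+1}$.

The $\varepsilon$ part of the Boltzmann factors contributes $\varepsilon N^{-2}$
times finitely many averages of $\varphi\,\rho_1^c\cdot U_jHU_{d-1-j}\rho_1^c$,
with $H=y(U_lz)^T+(U_lz)y^T$. This is $O(|\varepsilon|)$, because the moments of
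$\|J\|$ are bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teogen}]
Fix a degree $d$ and a sign $\pm$. Let $u\in[0,1]$ be a possible value of the
overlap. For configurations with $\sigma\cdot\sigma'=Nu$, put
\[
\rho_1=\frac{\sigma\pm\sigma'}{\sqrt2},\qquad
\rho_2=\frac{\sigma\mp\sigma'}{\sqrt2},\qquad
V=\rho_1\cdot U_d\,\rho_1,\qquad \bar w(u)=w_d(1)\pm w_d(u),
\]
and
\[
F_{u,\varepsilon}=\ln\sum_{\sigma\cdot\sigma'=Nu}
\exp\Big(\frac\beta2\sum_i\rho_i\cdot J\rho_i+\varepsilon V\Big).
\]
Note that $\sum_i\rho_i\cdot J\rho_i=\sigma\cdot J\sigma+\sigma'\cdot J\sigma'$.
We will show that, for $0<|\varepsilon|\le1/4$ and uniformly in $u$,
\begin{equation}\label{bound}
\frac1NEF_{u,\varepsilon}\le2{\cal P}(\mu)+\varepsilon\bar w(u)
+C|\varepsilon|^{3/2}+o(1),
\end{equation}
where $C$ depends only on $\beta$ and $d$. Both ${\cal P}$ and $\bar w$ are
continuous in the measure. So it suffices to prove (\ref{bound}) with $\mu$
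replaced, also in (\ref{w}), by a finitely supported $\nu$, with errors uniform
in $\nu$.

{\sl The interpolation.} We use the two-replica scheme of \cite{tal}. Let $\nu_u$
have distribution function $x_\nu/2$ on $[0,u)$ and $x_\nu$ on $[u,1]$. Let
$q_*\ge u$ be the largest point of its support. Take a Ruelle cascade for
$\nu_u$, with weights $v_\alpha$ and overlaps $Q(\alpha,\alpha')$, where
$Q(\alpha,\alpha)=q_*$. Put
\[
f_1(q)=q\pm(q\wedge u),\qquad f_2(q)=q\mp(q\wedge u).
\]
These functions are nondecreasing, and $\rho_i\cdot\rho_j=N\delta_{ij}f_i(1)$.
Let $Y_1(\alpha),Y_2(\alpha)\in{\mathbb R}^N$ be independent centered Gaussian
fields, whose coordinates are independent with covariance
$f_i(Q(\alpha,\alpha'))$. Define
\[
\psi(s,\varepsilon)=\frac1NE\ln\sum_\alpha v_\alpha\!\!\sum_{\sigma\cdot\sigma'=Nu}\!\!
\exp\Big(\sum_i\Big(\frac{\beta\sqrt s}2\rho_i\cdot J\rho_i
+\beta\sqrt{1-s}\,Y_i(\alpha)\cdot\rho_i\Big)+\varepsilon V\Big),
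\]
so that $\psi(1,\varepsilon)=EF_{u,\varepsilon}/N$. Let $\med{\cdot}$ be the
associated average. Put $Q_{ab}=Q(\alpha^a,\alpha^b)$ for $a\ne b$, and
$Q_{aa}=1$.

Reweighting a cascade by a function of its hierarchical fields does not change
the law of the overlaps of its samples \cite{bs}, \cite[Ch.~4]{pan}. We apply this
for fixed $J$. It shows that under $\med{\cdot}$, for all $s$ and $\varepsilon$,
$Q$ is a Parisi array with measure $\nu_u$. Set
\[
\Delta=\Delta(s,\varepsilon)=\sum_{i,j}
\Med{\Big(\frac{\rho_i^1\cdot\rho_j^2}N-\delta_{ij}f_i(Q_{12})\Big)^2}.
\]

{\sl The derivative in $s$.} Lemma \ref{ibp} with $l=0$, and integration by parts
in $Y$, give
\begin{equation}\label{ds}
\partial_s\psi=\kappa-\frac{\beta^2}4\Delta+O\big(|\varepsilon|/\sqrt s\big),
\end{equation}
where
\[
\kappa=\frac{\beta^2}4\sum_i\Big(f_i(1)^2-2f_i(1)f_i(q_*)+\int f_i^2\,d\nu_u\Big)
=\beta^2(1-q_*)-\beta^2\int_0^1q\,x_\nu(q)\,dq .
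\]
Here we used $\sum_i(f_i^2)'x_{\nu_u}=4q\,x_\nu$ and $f_i(1)-f_i(q_*)=1-q_*$.

To bound $\psi(0,0)$, remove the constraint on $\sigma\cdot\sigma'$ and use the
recursive formula for averages over a cascade \cite[Ch.~2]{pan}. The fields
acting on $\sigma$ and $\sigma'$ have covariance $Q$ each, and cross covariance
$Q\wedge u$. Above the level $u$ their increments are independent, and we get two
copies of the Parisi recursion. Below $u$ they coincide, and the parameter
$x_\nu/2$ acts on $2\Phi_\nu$ as $x_\nu$ acts on $\Phi_\nu$. Since
$\Phi_\nu(q_*,y)=\ln\cosh y+\beta^2(1-q_*)/2$, we find
$\psi(0,0)\le2\ln2+2\Phi_\nu(0,0)-\beta^2(1-q_*)$. Therefore
\begin{equation}\label{start}
\psi(0,0)+\kappa\le2{\cal P}(\nu).
\end{equation}

{\sl The derivative in $\varepsilon$.} Let $g_l$ be given by (\ref{gl}), for
$f=f_1$ and the measure $\nu_u$. We claim that, for all $n$, all $a,b\le n$, and
all functions $\varphi$ of $(Q_{ij})_{i,j\le n}$ bounded by $1$,
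\begin{equation}\label{ind}
\Med{\varphi\,\frac{\rho_1^a\cdot U_l\rho_1^b}N}
=s^{l/2}\med{\varphi\,g_l(Q_{ab})}+O\big(\sqrt\Delta+|\varepsilon|\big)+o(1).
\end{equation}
For $l=0$, this follows from the definition of $\Delta$. To pass from $l$ to
$l+1$, apply Lemma \ref{ibp} with $\beta_0=\beta\sqrt s$. Replace
$\rho_1^a\cdot\rho_i^c/N$ by $\delta_{1i}f_1(Q_{ac})$, at a cost $O(\sqrt\Delta)$
by the Cauchy-Schwarz inequality. Then use (\ref{ind}) for $n+1$ replicas and the
functions $\varphi f_1(Q_{ac})/2$, and finally (\ref{prod}). The errors are
uniform in $s,u,\nu$.

Wherever $f_1'\neq0$, we have $\beta\hat f_1(q)=\beta\int_q^1x_\nu$, for either
sign. Thus $g_d(1)=\bar w(u)$, and (\ref{ind}) gives
\begin{equation}\label{de}
\partial_\varepsilon\psi=s^{d/2}\,\bar w(u)+O\big(\sqrt\Delta+|\varepsilon|\big)+o(1).
\end{equation}

{\sl The path.} We switch the perturbation on only near the end of the
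interpolation. Let $\eta=\sqrt{|\varepsilon|}$ and
$\varepsilon_s=\varepsilon\,(s-1+\eta)_+/\eta$. For $s<1-\eta$, the derivative of
$\psi(s,\varepsilon_s)$ is at most $\kappa$. For $s>1-\eta$, Eqs.~(\ref{ds}) and
(\ref{de}) bound it by
\[
\kappa+\frac\varepsilon\eta\,\bar w(u)-\frac{\beta^2}4\Delta+C\eta\sqrt\Delta+C\eta^2+o(1)
\ \le\ \kappa+\frac\varepsilon\eta\,\bar w(u)+C'\eta^2+o(1).
\]
Integrating over $s$ and using (\ref{start}), we obtain (\ref{bound}).

{\sl Conclusion.} The gradient of $F_{u,\varepsilon}$ in $J$ has Hilbert-Schmidt
norm at most $CN(1+\|J\|)^d$. The Gaussian Poincar\'e inequality in $L^4$ gives
$E(F_{u,\varepsilon}-EF_{u,\varepsilon})^4\le CN^2$. There are at most $N+1$
values of $u$, so $\max_u|F_{u,\varepsilon}-EF_{u,\varepsilon}|/N\to0$ in
probability. Similarly, $N^{-1}\ln Z_N\to{\cal P}(\mu)$ in probability. By
(\ref{bound}), with probability tending to one,
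\[
\Omega_J\Big(1_{\{q_{12}\ge0\}}\,e^{\varepsilon(V-N\bar w(q_{12}))}\Big)
\le e^{2CN|\varepsilon|^{3/2}},\qquad\mbox{where}\quad
\frac VN=\frac{q^{(d)}_{11}+q^{(d)}_{22}}2\pm q^{(d)}_{12}.
\]
Markov's inequality, for small $\varepsilon$ of both signs, shows that
$V/N-\bar w(q_{12})\to0$ in probability on $\{q_{12}\ge0\}$. The two choices of
$\pm$, and the symmetry $\sigma^2\to-\sigma^2$, then give
\[
q_{12}^{(d)}-w_d(q_{12})\to0,\qquad q^{(d)}_{11}+q^{(d)}_{22}\to2w_d(1).
\]
The second relation, applied to the three pairs formed from three replicas, gives
$q_{11}^{(d)}\to w_d(1)$. Convergence in $L^p$ follows from
$|q^{(d)}_{ab}|\le\|U_d(J)\|$.
\end{proof}

We will also need the limit law of the internal overlaps, first identified in
\cite{al2}. It follows quickly from Theorem \ref{teogen}, and we include the
argument.

\begin{lem}\label{law}
The array $(q_{ab})$ converges in law to the signed Parisi array with measure
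$\mu$.
\end{lem}

\begin{proof}
Let $R$ be a subsequential limit. Use Lemma \ref{ibp} with $\rho_1=\sigma$,
$\rho_2=0$, $\varepsilon=0$, together with Theorem \ref{teogen}. For continuous
functions $\varphi$ of the overlaps of $n$ replicas, and $a,b\le n$, we get
\begin{equation}\label{idR}
E\,\varphi\,w_{l+1}(R_{ab})=\beta\,E\,\varphi\ssum_cR_{ac}\,w_l(R_{cb}).
\end{equation}
By Lemma \ref{algebra} with $f(q)=q$, the Parisi array $Q$ with measure $\mu$
obeys the same identity. In particular, $w_{l+1}(1)=\beta(h_l(1)-\int h_l\,d\mu)$,
where $h_l$ is the even function $q\,w_l(q)$. So for $a=b=1$, Eq.~(\ref{idR}) is
the identity (\ref{GG}) for $|R|$ and $\mu$, tested against $h_l$.

Since $0\in{\rm supp}\,\mu$, the function $\chi$ is strictly decreasing on
$[0,1]$, and polynomials in $\chi$ are dense in $C[0,1]$. The closed span of the
$h_l$ therefore contains $q^j$ for all $j\ge2$. Together with the constants,
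these span a dense subspace of $C[0,1]$. Hence $|R|$ satisfies (\ref{GG}).
Uniqueness, applied to the positive semidefinite array $(R_{ab}^2)$, shows that
$|R|$ has the law of $Q$.

Now compare (\ref{idR}) for $R$ and for $Q$, with $n=2$, $l=0$, $(a,b)=(1,2)$ and
$\varphi=R_{12}$. This gives $ER_{12}R_{13}R_{23}=E|R_{12}R_{13}R_{23}|$, so all
such products are nonnegative. By ultrametricity, $R_{ab}\ne0$ is an equivalence
relation. Hence $R_{ab}=s_as_b|R_{ab}|$ for some signs $s_a$. The law of $R$ is
invariant under the flip of any replica, so the signs can be taken fair and
independent.
\end{proof}

\section{The cavity method and rotation invariance}\label{cavity}

We now express moments of cross overlaps as scalar products. Let $p=2r$ be even.
For tensors of order $p$ over ${\mathbb R}^N$, let $[\cdot\,,\cdot]$ be the
Euclidean scalar product divided by $N^r$. For tensor valued functions of $J$,
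put $(M,M')=E[M(J),M'(J)]$ and $\|M\|^2=(M,M)$.

Let $D_k$ be the orthogonal projection on polynomials in $J$ of degree at most
$k$, and let $P_tM(J)=E(M(\tilde J)\mid J)$. The operator $P_t$ multiplies the
$k$th Wiener chaos by $t^k$. We refer to \cite{janson} for this and the other
facts on Gaussian spaces used below. Thus
\begin{equation}\label{Pt}
P_t=(1-t)\sum_{k\ge0}t^kD_k,\qquad
\|M\|_t^2:=(M,P_tM)\ge t^k\|D_kM\|^2 .
\end{equation}
The group $O(N)$ acts unitarily by $(O\cdot M)(J)=O^{\otimes p}M(O^TJO)$, and this
action commutes with $D_k$ and $P_t$. Its Haar average $\Pi$ is the orthogonal
projection on the {\sl equivariant} functions, those with $O\cdot M=M$ for all
$O$.

A {\sl Gibbs tensor} is a function of the form
\[
M(J)=\Omega_J\big(\varphi\;\sigma^{a_1}\otimes\dots\otimes\sigma^{a_p}\big),
\]
where $a_1,\ldots,a_p\le n$ and $\varphi$ is a fixed continuous function of the
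overlaps of $n$ replicas. It is invariant under signed permutation matrices. If
$\tilde M$ is a Gibbs tensor at inverse temperature $\tilde\beta$, with data
$\tilde\varphi,b_1,\ldots,b_p$, then
\begin{equation}\label{mom}
(M,P_t\tilde M)=\Med{\varphi(q)\,\tilde\varphi(\tilde q)\prod_{j=1}^p\xi^N_{a_jb_j}}_t .
\end{equation}
In the rest of this Section we take $\tilde\beta=\beta$, and put
\[
m_p(t)=\Med{(\xi^N_{11})^p}_t=\|\Omega_J(\sigma^{\otimes p})\|_t^2 .
\]
The following estimate is the key step.

\begin{lem}\label{rot}
For every Gibbs tensor $M$ of order $p$, every $0\le t<1$ and $N\ge3$,
\[
\|M-\Pi M\|_t^2\le\frac CN\big(1+m_{p+4}(t)\big).
\]
\end{lem}

\begin{proof}
Let $B$ be a $2\times2$ matrix of operator norm at most $1$, and let
$S=B\oplus I_{N-2}$. The map $J\mapsto S^TJS$ is a contraction for the
Hilbert-Schmidt norm. So there is a GOE matrix $J^S$, jointly Gaussian with $J$,
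such that $E(J^S\mid J)=tS^TJS$. Sample the $\sigma^a$ from $\Omega_J$ and the
$\tau^b$ from $\Omega_{J^S}$, and call the full average $\med{\cdot}_B$. Put
\[
\zeta_{ab}=\frac{\sigma^a\cdot S\tau^b}{\sqrt N},\qquad
\Psi(B)=\Med{\varphi(q)\,\varphi(\tilde q)\prod_{j=1}^p\zeta_{a_ja_j}}_B .
\]
At $B=0$, the couplings of the sites $1$ and $2$ are independent in the two
systems. This is the cavity around which we expand.

We have $\Psi(B)=(M,P_t\Gamma_SM)$, where $\Gamma_S$ is $S^{\otimes p}$ composed
with the Mehler operator (second quantization) of $J\mapsto S^TJS$. For orthogonal
$S$, it is the group action. In general, $\Gamma_S$ is a contraction which
preserves each Wiener chaos, so $|\Psi(B)|\le\|M\|_t^2$. The same inequality for
the tensor $\Omega_J(\sigma^{\otimes(p+4)})$ reads
\begin{equation}\label{dom}
\Med{\zeta_{11}^{\,p+4}}_B\le m_{p+4}(t).
\end{equation}

The exponents in the Boltzmann factors of $\sigma^a$ and $\tau^b$ have covariance
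$\beta^2t\,\zeta_{ab}^2/2$, and the covariances within each system do not depend
on $B$. Let $\partial$ be the derivative in an entry of $B$. For a function $X$ of
$B$ and of $n$ replicas of each system, Gaussian integration by parts gives
\[
\partial\med X_B=\med{\partial X}_B
+\beta^2t\Med{X\ssum_a\ssum_b\zeta_{ab}\,\partial\zeta_{ab}}_B .
\]
The $\zeta_{ab}$ are affine in $B$, and $|\partial\zeta_{ab}|=N^{-1/2}$. Each
derivative thus brings a factor $N^{-1/2}$, and raises the degree in the
variables $\zeta$ by at most one. By H\"older's inequality and (\ref{dom}), all
fourth derivatives of $\Psi$ on the unit ball are bounded by
\[
\delta=CN^{-2}\big(1+m_{p+4}(t)\big).
\]
Let $\Psi_3$ be the Taylor polynomial of $\Psi$ of degree three at $B=0$. The
first two derivatives of $\Psi-\Psi_3$ are then $O(\delta)$ on the unit ball.

Let $B_\theta$ be the rotation by the angle $\theta$. Since $B_{\pi/2}$ is a signed
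permutation, $\Psi(BB_{\pi/2})=\Psi(B)$, and $\Psi_3$ inherits this identity.
Hence $\Psi_3(B_\theta)$ is a trigonometric polynomial of degree at most three
with period $\pi/2$. It must be constant. If $L_{ij}$ denotes the generator of the
rotations in the plane $(i,j)$, we conclude that
\[
\|L_{12}M\|_t^2=-\frac{d^2}{d\theta^2}\Psi(B_\theta)\Big|_{\theta=0}\le C\delta .
\]

The same bound holds for every pair of sites. The Casimir operator
$-\sum_{i<j}L_{ij}^2$ is at least $N-1$ on every nontrivial irreducible
representation of $SO(N)$ \cite{gw}. Since $M$ is invariant under a reflection,
its averages over $SO(N)$ and $O(N)$ agree. Applying the Casimir bound to
$P_{\sqrt t}M$, we get
\[
\|M-\Pi M\|_t^2\le\frac1{N-1}\sum_{i<j}\|L_{ij}M\|_t^2\le CN\delta .\qedhere
\]
\end{proof}

Next we describe the equivariant part. Let $\gamma$ consist of a pairing $\pi$ of
$\{1,\ldots,p\}$ and of an integer $l_{ij}\ge0$ for each pair $\{i,j\}\in\pi$. Let
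$|\gamma|$ be the sum of these integers. Let $U_\gamma(J)$ be the tensor of the
multilinear form
\[
(y_1,\ldots,y_p)\mapsto\prod_{\{i,j\}\in\pi}y_i\cdot U_{l_{ij}}(J)\,y_j .
\]
It is an equivariant polynomial of degree $|\gamma|$. Put
$c_\gamma(J)=[M(J),U_\gamma(J)]$. For a Gibbs tensor,
\begin{equation}\label{cg}
c_\gamma(J)=\Omega_J\Big(\varphi\prod_{\{i,j\}\in\pi}q^{(l_{ij})}_{a_ia_j}\Big).
\end{equation}

\begin{lem}\label{equi}
Let $M$ be a Gibbs tensor. For fixed $t<1$, one has
$\sup_N\|\Pi M\|_t<\infty$. For fixed $k,\gamma,\gamma'$, as $N\to\infty$,
\begin{equation}\label{proj}
\Big\|\Pi D_k\Big(M-\sum_{|\gamma|\le k}c_\gamma U_\gamma\Big)\Big\|\to0,\qquad
(U_\gamma,U_{\gamma'})\to\delta_{\gamma\gamma'} .
\end{equation}
\end{lem}

\begin{proof}
The operator $\Pi D_k$ is the orthogonal projection on the equivariant
polynomials of degree at most $k$. By the first fundamental theorem of invariant
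theory for $O(N)$ \cite{gw}, these are spanned by complete contractions. A
complete contraction is a product of traces of powers of $J$, times a form
$\prod y_i\cdot J^{l_{ij}}y_j$ with $\sum l_{ij}\le k$. So the value at $J$ of any
such polynomial lies in the span of the $U_\gamma(J)$ with $|\gamma|\le k$. Let
$M_k(J)$ be the orthogonal projection of the tensor $M(J)$ on this span. Then
\[
\Pi D_kM=\Pi D_kM_k,\qquad [M_k,M_k]\le[M,M]\le CN^r .
\]

Let ${\cal E}$ be the event that each ordered eigenvalue of $J$ is within
$N^{-1/2}$ of the corresponding quantile of the semicircle law. By eigenvalue
rigidity \cite{eyy}, $P({\cal E}^c)$ decays faster than any power of $N$. Let
$k_N=\lfloor\ln^2N\rfloor$. For $l\le k_N$ and $|\lambda|\le2+N^{-1/2}$, one has
$|U_l(\lambda)|\le2(l+1)$ when $N$ is large, and $|U_l'(\lambda)|$ is at most a
power of $\ln N$. Therefore, on ${\cal E}$ and for $l,l'\le k_N$,
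\[
\|U_l(J)\|\le2(l+1),\qquad N^{-1}\tr U_lU_{l'}=\delta_{ll'}+O(N^{-2/5}).
\]
If $\gamma$ and $\gamma'$ have the same pairing, $[U_\gamma,U_{\gamma'}]$ is a
product of $r$ such normalized traces. Otherwise it is $N^{-r}$ times a product
of at most $r-1$ traces, and is $O(k_N^p/N)$. The number of $\gamma$ with
$|\gamma|\le k$ is at most $C(k+1)^r$. It follows that, on ${\cal E}$, the Gram
matrix of the $U_\gamma(J)$ with $|\gamma|\le k_N$ is within $o(1)$ of the
identity in operator norm.

This proves (\ref{proj}), since ${\cal E}^c$ contributes $o(1)$ by the
Cauchy-Schwarz inequality. Also, (\ref{cg}) gives $|c_\gamma|\le C(k+1)^r$ on
${\cal E}$ for $|\gamma|\le k\le k_N$. Hence, for these $k$ and large $N$,
\[
\|\Pi D_kM\|^2\le\|M_k\|^2\le2\sum_{|\gamma|\le k}E(1_{\cal E}c_\gamma^2)+1
\le C(k+1)^{3r}.
\]
By (\ref{Pt}), $\|\Pi M\|_t^2\le C\sum_kt^k(k+1)^{3r}+CN^rt^{k_N}$, which is
bounded in $N$.
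\end{proof}

The two lemmas give disorder chaos at the optimal rate.

\begin{teo}\label{sharp}
Fix $\beta=\tilde\beta\in(0,\infty)$ and $0\le t<1$. Then
$\sup_Nm_p(t)<\infty$ for every even $p$. Moreover, every Gibbs tensor satisfies
$\|M\|_t\le C$ and $\|M-\Pi M\|_t^2\le C/N$.
\end{teo}

\begin{proof}
For small $t$, the bound on the moments is in \cite{chat}. Here is a short proof,
by the quadratic coupling of \cite{gtq} in the form due to Lata\l a
\cite[Sec.~1.4]{talbook}. We drop the superscript $N$. For $\lambda\ge0$,
\[
\partial_t\Med{e^{\lambda\xi_{11}^2}}_t
=\frac{\beta^2}2\Med{e^{\lambda\xi_{11}^2}
(\xi_{11}^2-\xi_{12}^2-\xi_{21}^2+\xi_{22}^2)}_t
\le\beta^2\,\partial_\lambda\Med{e^{\lambda\xi_{11}^2}}_t ,
\]
by H\"older's inequality applied to each term of the exponential series. So
$\med{\exp((\frac14-\beta^2t)\xi_{11}^2)}_t$ is nonincreasing while
$\beta^2t\le\frac14$. At $t=0$ it is at most $\sqrt2$, because $\xi_{11}$ is then a
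normalized sum of independent fair signs. All moments are therefore bounded at
$t_0=\min(1/2,1/8\beta^2)$.

Suppose that all moments are bounded at some $t\in(0,1)$, and let $t'=t^{2/3}$. As
in \cite{chat}, we use that $m_p$ is a power series in $t$ with nonnegative
coefficients, whose sum is at most $N^{p/2}$. H\"older's inequality gives
\[
m_p(t')\le m_p(t)^{2/3}N^{p/6}\le CN^{p/6}
\]
for every even $p$. On the other hand, Lemmas \ref{rot} and \ref{equi} give
\[
m_p(t')\le C+\frac CN\,m_{p+4}(t').
\]
Iterating this $j$ times, we obtain $m_p(t')\le C+CN^{-j+(p+4j)/6}$. For $j=p/2$
the right side is bounded. So all moments are bounded at $t'$.

The iterates of $t_0$ under $t\mapsto t^{2/3}$ tend to $1$, and $m_p$ is
nondecreasing. This proves the first claim for all $t<1$. The other two follow
from Lemmas \ref{rot} and \ref{equi}.
\end{proof}

\section{Limit theorem for the cross overlaps}\label{clt}

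We prove Theorem \ref{main} by computing the limit of (\ref{mom}). The main point
is that the random coefficients $c_\gamma(J)$ can be replaced by constants. Let
$R$ be the signed Parisi array with measure $\mu$, and put
\[
e_\gamma=E\Big(\varphi(R)\prod_{\{i,j\}\in\pi}w_{l_{ij}}(R_{a_ia_j})\Big).
\]

\begin{lem}\label{low}
For every Gibbs tensor $M$ and every fixed $k$,
\[
\Big\|D_kM-\sum_{|\gamma|\le k}e_\gamma U_\gamma\Big\|\to0 .
\]
\end{lem}

\begin{proof}
By Theorem \ref{sharp} and (\ref{Pt}), $\|D_k(M-\Pi M)\|\to0$. Together with
(\ref{proj}), this gives
\begin{equation}\label{step}
D_kM=\Pi D_k\sum_{|\gamma|\le k}c_\gamma U_\gamma+o(1)
\end{equation}
in norm. By linearity, (\ref{step}) extends to finite combinations of Gibbs
tensors. For fixed $\gamma$, all moments of $[U_\gamma,U_\gamma]$ are bounded. So we
may change the $c_\gamma$ in (\ref{step}) by terms which tend to zero in $L^4$.

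Consider first a scalar function $h(J)=\Omega_J(\phi)$, where $\phi$ is a
continuous function of finitely many overlaps. Its gradient, in the space of
symmetric matrices, is
\[
\nabla h=\frac\beta2\,\Omega_J\Big(\phi\ssum_a\sigma^a\otimes\sigma^a\Big).
\]
This is a combination of Gibbs tensors of order two. Its coefficients are
$\frac\beta2\Omega_J(\phi\sum^*_aq^{(l)}_{aa})$. They tend to zero in $L^4$ by
Theorem \ref{teogen}, since $\sum_a^*1=0$. Thus (\ref{step}) gives
$\|D_k\nabla h\|\to0$ for every $k$. In our normalization, the Poincar\'e
inequality reads
\begin{equation}\label{poinc}
{\rm Var}\,X\le2\|\nabla X\|^2 .
\end{equation}
Since $\nabla D_k=D_{k-1}\nabla$, we conclude that
\begin{equation}\label{noise}
\|D_kh-Eh\|\to0\qquad\mbox{for every }k.
\end{equation}

Now return to $M$. By (\ref{cg}) and Theorem \ref{teogen}, we may replace
$c_\gamma$ in (\ref{step}) by
\[
h_\gamma=\Omega_J\Big(\varphi\prod_{\{i,j\}\in\pi}w_{l_{ij}}(q_{a_ia_j})\Big).
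\]
By Lemma \ref{law}, $Eh_\gamma\to e_\gamma$. Let $G$ be any tensor valued
polynomial of degree at most $k$, with $\|G\|=1$. The scalar polynomial
$[U_\gamma,G]$ has degree at most $2k$, and its $L^1$ norm is at most
$\|U_\gamma\|\le C$. By hypercontractivity, its $L^2$ norm is bounded as well,
uniformly in $N$ and $G$. Hence
\[
\big|\big((h_\gamma-Eh_\gamma)U_\gamma,G\big)\big|
\le C\,\|D_{2k}h_\gamma-Eh_\gamma\|,
\]
which tends to zero by (\ref{noise}). So we may replace $h_\gamma$ by $e_\gamma$.
Finally, $\Pi D_kU_\gamma=U_\gamma$ for $|\gamma|\le k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $M$ and $\tilde M$ be as in (\ref{mom}). By (\ref{Pt}),
\[
(M,P_t\tilde M)=(1-t)\sum_{k\ge0}t^k(D_kM,D_k\tilde M).
\]
Choose $t<t_1<1$. Theorem \ref{sharp}, applied at $\beta$ and at $\tilde\beta$,
bounds the $k$th term by $C(t/t_1)^k$, uniformly in $N$. By Lemma \ref{low} and
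(\ref{proj}), $(D_kM,D_k\tilde M)\to\sum_{|\gamma|\le k}e_\gamma\tilde e_\gamma$.
Dominated convergence gives
\begin{align*}
\lim_{N\to\infty}\Med{\varphi(q)\tilde\varphi(\tilde q)\prod_{j=1}^p\xi^N_{a_jb_j}}_t
&=\sum_\gamma t^{|\gamma|}e_\gamma\tilde e_\gamma\\
&=E\Big(\varphi(R)\tilde\varphi(\tilde R)\sum_\pi\prod_{\{i,j\}\in\pi}
K_t(R_{a_ia_j},\tilde R_{b_ib_j})\Big),
\end{align*}
where $R$ and $\tilde R$ are independent. In the last step we summed over the
integers $l_{ij}$, using (\ref{K}) and $|w_l|,|\tilde w_l|\le l+1$. The case $p=0$
is included. For odd $p$ the moments vanish, as one sees by flipping all the
$\sigma^a$.

By Wick's formula, these are the moments of the law described in the theorem.
That law is well defined. Indeed, $w_l$ is odd and nondecreasing and $|R|$ is
ultrametric, so $(w_l(R_{ac}))$ is positive semidefinite. The same holds for
$(\tilde w_l(\tilde R_{bd}))$, and hence for the proposed covariance. All its one
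dimensional marginals are bounded or Gaussian, so it is determined by its
moments. Convergence in distribution follows.
\end{proof}

\section{Fluctuations of the smoothed free energy}\label{free}

\begin{proof}[Proof of Theorem \ref{teoF}]
Let $M=\Omega_J(\sigma^1\otimes\sigma^1)$, so that $\nabla\ln Z_N=\frac\beta2M$ and
\[
\nabla\hat F_N^t=\frac{\beta t}2\,P_tM .
\]
By Lemma \ref{low}, the component of $M$ in the $l$th Wiener chaos is
$w_l(1)U_l(J)+o(1)$. The components with $l\ge k$ contribute at most
$t^k\|M\|_t^2\le Ct^k$ to $\|P_tM\|^2$. Therefore
\[
\limsup_{N\to\infty}\Big\|\nabla\hat F^t_N
-\frac\beta2\sum_{j=1}^kt^j\,w_{j-1}(1)\,U_{j-1}(J)\Big\|^2\le Ct^k .
\]
Now $w_{j-1}(1)=j\,a_j$ and $\nabla X_j=T_j'(J)=j\,U_{j-1}(J)$. So (\ref{cycle})
follows from (\ref{poinc}). The Gaussian limit then follows from the joint
convergence of the $X_j$, since $a_j\le1$.

Finally, Gaussian integration by parts gives
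\[
{\rm Cov}\big(\ln Z_N(\beta;J),\ln Z_N(\tilde\beta;\tilde J)\big)
=\frac{\beta\tilde\beta}2\int_0^t\Med{(\xi^N_{11})^2}_s\,ds .
\]
The integrand converges to $A(s)$ by Theorem \ref{main}, and is at most
$\|M\|_t\|\tilde M\|_t\le C$. This proves (\ref{cov}).
\end{proof}

\section{Conclusions and outlook}\label{concl}

For Gaussian couplings in zero field, the central limit theorem for overlaps
survives replica symmetry breaking, once the two systems are separated by a fixed
amount of noise. The low temperature phase enters only through the ultrametric
arrays and the function $\chi$.

Our proofs keep $t<1$ and both temperatures fixed. It would be valuable to let $t$
tend to $1$ with $N$. If (\ref{exp2}) remained valid down to
$1-t\sim N^{-1/3}$, then (\ref{cov}) would already produce the order $N^{1/3}$ of
the free energy variance. The case $t=1$, $\beta\neq\tilde\beta$, which is
temperature chaos, is not covered, and neither are ground states. A nonzero
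external field also needs a new idea. There the cross overlap concentrates away
from zero, and the fourth order of the cavity expansion is no longer small.

\end{document}
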